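\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\GED}{GED}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of the expansions for powered order statistics\\
from the general error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Let $M_{n,r}$ be the $r$th largest of $n$ independent
observations from the general error distribution with shape $v>0$, and keep $v$,
$r$ and $p>0$ fixed. Lu and Peng (2019) gave five expansions, each with two
correction terms, for the distribution of the normalized power $|M_{n,r}|^p$. We
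derive all five from one formula for the logarithm of the tail and the generating
function of the binomial law. The proof is self-contained, and the remainders are
uniform on bounded sets. Three coefficients in the second theorem of Lu and Peng
are incorrect as printed, and we prove that theorem with the correct values.
\end{quote}

\section{Introduction}

For $v>0$, the general error distribution $\GED(v)$ has distribution function
$G_v$ with density
\begin{equation}\label{density}
g_v(x)=\frac{v}{2^{1+1/v}\lambda\,\Gamma(1/v)}
\exp\Big(-\frac{|x|^v}{2\lambda^v}\Big),
\qquad \lambda^2=\frac{2^{-2/v}\,\Gamma(1/v)}{\Gamma(3/v)}.
\end{equation}
The family contains the Laplace law ($v=1$) and the standard normal law ($v=2$).

Normal maxima approach the Gumbel law only at the rate $1/\log n$; see Hall (1979)
and Nair (1981). Hall (1980) found that squaring the upper order statistics, with
suitable normalizing constants, improves the rate to $1/(\log n)^2$. Zhou and Ling
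(2016) computed the next term for powers of the normal maximum. For maxima from
$\GED(v)$, the limit law, the rate and higher-order terms are treated in Peng et
al.\ (2009), Peng et al.\ (2010) and Jia and Li (2014), respectively. Lu and Peng
(2019) joined these two lines of work by expanding the distribution of powered
order statistics from $\GED(v)$.

Our purpose is to give a simpler proof of their Theorems 2.1 and 2.2. Let $M_{n,r}$
be the $r$th largest of $n$ independent $\GED(v)$ variables, and let $p>0$. For
constants $c>0$ and $d$, the quantity to be expanded is
\[
\Delta_n(x;c,d)=\Prob\big(|M_{n,r}|^p\le cx+d\big)-\Lambda_r(x),
\qquad
\Lambda_r(x)=\exp(-e^{-x})\sum_{j=0}^{r-1}\frac{e^{-jx}}{j!}.
\]
Write
\[
\mu=v^{-1}-1,\qquad \rho=p/v,\qquad \kappa=\log\{2\Gamma(1/v)\}.
\]
In this notation, the three normalizations of Lu and Peng are as follows. The first
is
\begin{equation}\label{norm1}
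\alpha_n^*=p\alpha_n\beta_n^{p-1},\qquad \beta_n^*=\beta_n^p,
\end{equation}
where
\[
\alpha_n=\frac{\lambda(2\log n)^{1/v}}{v\log n},\qquad
\beta_n=\lambda(2\log n)^{1/v}\Big(1+\frac{\mu\log\log n-\kappa}{v\log n}\Big).
\]
The other two use the root $b_n$ of
$2^{1/v}\lambda^{1-v}\Gamma(1/v)\,b_n^{v-1}\exp\{b_n^v/(2\lambda^v)\}=n$. With
$T=b_n^v/(2\lambda^v)$ and $\eps=1/T$, this equation reads
\begin{equation}\label{T}
T-\mu\log T+\kappa=\log n .
\end{equation}
For large $n$ it has exactly one root $T>\max(\mu,0)$. We always take this root, so
$T\sim\log n$. The second normalization is
\begin{equation}\label{norm2}
c_n=2pv^{-1}\lambda^vb_n^{p-v}=\rho\eps\, b_n^p,\qquad d_n=b_n^p,
\end{equation}
and the third, used when $p=v$, is
\begin{equation}\label{norm3}
c_n^*=2\lambda^v(1+\mu\eps),\qquad d_n^*=2\lambda^v(T+\mu\eps).
\end{equation}

The proof of Lu and Peng is the only earlier one we know for these theorems. Like
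that of Zhou and Ling for the normal maximum, it writes the tail as the product of
a power, the density and a Mills-ratio series. For each normalization the three
factors are expanded separately and multiplied out. The binomial sum for $M_{n,r}$
is then expanded term by term and resummed by means of four summation identities.

We avoid both computations. Up to a factor $e^{-t-\kappa}$, the tail is the moment
$\E(t+\xi)^\mu$ of a shifted standard exponential variable. Expanding this moment
\emph{about the mean of $\xi$} removes the linear term, so its logarithm can be read
off directly. The resulting formula covers every normalization by substitution, and
it shows where the constants \eqref{norm3} come from. The binomial sum is treated
for all $r$ at once by expanding $(1+\sigma/n)^n$.

The tools themselves are known. For maxima, Piterbarg and Scherbakova (2020) also
work with the variable $-\log\{n(1-F)\}$, and obtain the first correction term from
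its distance to $x$. Incomplete gamma expansions are used for normalizing constants
by Gasull et al.\ (2013). For integer exponents, the moments of a shifted
exponential variable are the derangement polynomials; see Kim et al.\ (2020).
Lemma~\ref{binomial} is the beginning of the classical Poisson--Charlier expansion,
whose history is described by Zacharovas and Hwang (2010). We prove everything that
we use.

The theorems are stated and compared with their printed versions in
Section~\ref{sec2}. Section~\ref{sec3} contains two lemmas and the proofs.

\section{Main results}\label{sec2}

The parameters $v,p>0$ and the integer $r\ge1$ are fixed. Every expansion in this
section holds as $n\to\infty$, uniformly for $x$ in bounded sets. Note that
\begin{equation}\label{derivs}
\Lambda_r'(x)=\frac{e^{-rx}\exp(-e^{-x})}{(r-1)!},\qquad
\Lambda_r''(x)=(e^{-x}-r)\Lambda_r'(x).
\end{equation}

\begin{theorem}\label{thm1}
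Let $\Delta_n(x)=\Delta_n(x;\alpha_n^*,\beta_n^*)$, with the constants
\eqref{norm1}.
\begin{itemize}
\item[(i)] If $v=p=1$, then
\[
\Delta_n(x)=\Lambda_r'(x)\Big\{\frac{A_1(x)}{n}+\frac{A_2(x)}{n^2}\Big\}+O(n^{-3}),
\]
where $A_1(x)=\frac12(r-1-e^{-x})$ and
\[
A_2(x)=\tfrac1{24}\big\{3e^{-3x}-(9r-1)e^{-2x}+(r-1)(9r-2)e^{-x}
-(r-1)(r-2)(3r-1)\big\}.
\]
\item[(ii)] If $v=1$ and $p\ne1$, then $T=\log(n/2)$ and
\[
\Delta_n(x)=\Lambda_r'(x)\Big\{\frac{(1-p)x^2}{2T}
+\frac{(1-p)x^3\,[4(1-2p)+3(1-p)x(e^{-x}-r)]}{24T^2}\Big\}+O(T^{-3}).
\]
\item[(iii)] If $v\ne1$, then
\[
\Delta_n(x)=-\Lambda_r'(x)\Big\{\frac{\mu^3(\log\log n)^2}{2\log n}
+\frac{\mu^2(1-\kappa+x)\log\log n}{\log n}\Big\}+O\Big(\frac1{\log n}\Big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Let $\eps=2\lambda^vb_n^{-v}$.
\begin{itemize}
\item[(i)] For all $v,p>0$, with the constants \eqref{norm2},
\[
\Delta_n(x;c_n,d_n)=\Lambda_r'(x)\Big\{H(x)\eps
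+\big[Q(x)+\tfrac12(e^{-x}-r+1)H(x)^2\big]\eps^2\Big\}+O(\eps^3),
\]
where
\begin{align*}
H(x)&=\tfrac12(1-\rho)x^2-\mu(x+1),\\
Q(x)&=-\tfrac18(1-\rho)^2x^4+\tfrac16(1-\rho)(1-2\rho+3\mu)x^3
+\tfrac12\mu(1-\mu)(x^2+2x+2).
\end{align*}
\item[(ii)] If $p=v$, then with the constants \eqref{norm3},
\[
\Delta_n(x;c_n^*,d_n^*)=\Lambda_r'(x)\big\{S(x)\eps^2+B(x)\eps^3\big\}+O(\eps^4),
\]
where
\begin{align*}
S(x)&=\tfrac12\mu\big\{x^2+2(1-\mu)x+2-3\mu\big\},\\
B(x)&=-\tfrac13\mu\big\{x^3+3(1-\mu)x^2+3(2-3\mu)x+\mu^2-9\mu+6\big\}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
Lu and Peng state each part as a limit for fixed $x$. To obtain their form,
subtract the first correction term and divide by the order of the second, using
$\log(n/2)\sim\log n$ in Theorem~\ref{thm1}(ii). Theorem~\ref{thm1} then gives their
Theorem 2.1 exactly. Theorem~\ref{thm2} gives their Theorem 2.2 with
\[
h_v=2\lambda^ve^{-x}H,\qquad q_v=4\lambda^{2v}e^{-x}Q,\qquad
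s_v=4\lambda^{2v}e^{-x}S,\qquad b_v=8\lambda^{3v}e^{-x}B.
\]
\end{remark}

\begin{remark}
These functions agree with the printed ones except in three coefficients, all inside
the square brackets of their equations (2.2) and (2.4):
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
term & printed & correct\\
\hline
$x^2$ in $q_v$ & $-2v^{-2}(1-v)\lambda^{2v}$ & $-2v^{-2}(1-v)(1-2v)\lambda^{2v}$\\
constant in $q_v$ & $-4(v^{-1}-1)^2\lambda^{2v}$ & $-4(v^{-1}-1)(v^{-1}-2)\lambda^{2v}$\\
$x^3$ in $b_v$ & $(4-v^{-1})(v^{-1}-1)$ & $2$\\
\hline
\end{tabular}
\end{center}
The printed $q_v$ minus the correct one is $-4\mu\lambda^{2v}(x^2+1)e^{-x}$. For
$b_v$ the difference is $\frac43\mu(\mu-1)(\mu-2)\lambda^{3v}x^3e^{-x}$, which comes
from a cubic term omitted in their (3.14). So their Theorem 2.2 cannot hold as
printed. As an independent check, at $v=2$ our formulas give
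\begin{align*}
e^xq_2(x)&=-\big\{\tfrac18(2-p)^2x^4+\tfrac16(2-p)(2p+1)x^3+\tfrac32x^2+3x+3\big\},\\
e^xb_2(x)&=\tfrac43x^3+6x^2+14x+\tfrac{43}3,
\end{align*}
in agreement with Theorem 2.1 of Zhou and Ling (2016).
\end{remark}

\section{The proofs}\label{sec3}

To a level $z>0$ we attach the two numbers
\[
t=\frac{z^v}{2\lambda^v},\qquad u=-\log\{n(1-G_v(z))\}.
\]
The first lemma expresses $u$ in terms of $t$. The second expresses
$\Prob(|M_{n,r}|\le z)$ in terms of $u$.

\begin{lemma}\label{tail}
As $t\to\infty$, with a remainder that does not depend on $n$,
\begin{equation}\label{logtail}
u=t+\kappa-\log n-\mu\log(t+1)+\frac{\mu(1-\mu)}{2(t+1)^2}
-\frac{\mu(1-\mu)(2-\mu)}{3(t+1)^3}+O(t^{-4}).
\end{equation}
If $v=1$, the remainder is zero.
\end{lemma}

\begin{proof}
Let $\xi$ be standard exponential and put $Z=\xi-1$. The substitution
$s=x^v/(2\lambda^v)$ in \eqref{density} gives
\[
1-G_v(z)=e^{-\kappa}\int_t^\infty s^\mu e^{-s}\,ds
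=e^{-\kappa-t}\,\E(t+\xi)^\mu
=e^{-\kappa-t}(t+1)^\mu\,\E\Big(1+\frac Z{t+1}\Big)^\mu .
\]
This settles the case $v=1$, where $\mu=0$. In general, for $y\ge-\frac12$ the
function $(1+y)^\mu$ differs from its cubic Taylor polynomial by at most
$C_\mu y^4(1+|y|)^{|\mu|}$. For $t\ge1$ we may take $y=Z/(t+1)$. All moments of $Z$
are finite, and $\E Z=0$, $\E Z^2=1$, $\E Z^3=2$. Hence
\[
\E\Big(1+\frac Z{t+1}\Big)^\mu
=1+\binom\mu2\frac1{(t+1)^2}+\binom\mu3\frac2{(t+1)^3}+O(t^{-4}).
\]
The right side has the form $1+\eta$ with $\eta=O(t^{-2})$, so its logarithm is
$\eta+O(t^{-4})$. This proves \eqref{logtail}.
\end{proof}

\begin{lemma}\label{binomial}
Let $A_1$ and $A_2$ be as in Theorem~\ref{thm1}(i). Uniformly over levels $z>0$ for
which $u$ lies in a fixed bounded set,
\begin{equation}\label{charlier}
\Prob(|M_{n,r}|\le z)=\Lambda_r(u)
+\Lambda_r'(u)\Big\{\frac{A_1(u)}n+\frac{A_2(u)}{n^2}\Big\}+O(n^{-3}).
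\end{equation}
In particular, if $x$ is also bounded and $\delta=u-x$, then
\begin{equation}\label{transfer}
\Prob(|M_{n,r}|\le z)-\Lambda_r(x)
=\Lambda_r'(x)\big\{\delta+\tfrac12(e^{-x}-r)\delta^2\big\}+O(|\delta|^3+n^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Prob(M_{n,r}\le0)=2^{-n}\sum_{j<r}\binom nj=O(n^{-3})$, we may drop the
absolute value. Put $\tau=e^{-u}$. The event $M_{n,r}\le z$ says that fewer than $r$
observations exceed $z$. The number that do is binomial, with generating function
$(1+\sigma/n)^n$, where $\sigma=\tau(\zeta-1)$. From the series for
$n\log(1+\sigma/n)$ we get, uniformly for complex $|\zeta|\le1$,
\[
\Big(1+\frac\sigma n\Big)^n
=e^\sigma\Big\{1-\frac{\sigma^2}{2n}+\frac{8\sigma^3+3\sigma^4}{24n^2}\Big\}
+O(n^{-3}).
\]
Now sum the coefficients of $\zeta^0,\dots,\zeta^{r-1}$ on both sides. By Cauchy's
inequality the remainder contributes $O(n^{-3})$. The term $e^\sigma$ contributes
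$\Pi(\tau)=e^{-\tau}\sum_{j<r}\tau^j/j!=\Lambda_r(u)$. Therefore
$\sigma^ke^\sigma=\tau^k\partial_\tau^ke^\sigma$ contributes
$\tau^k\Pi^{(k)}(\tau)$. With $m=r-1$ we have $\Pi'(\tau)=-\tau^me^{-\tau}/m!$, and
Leibniz's rule shows that $\tau^k\Pi^{(k)}(\tau)/\Lambda_r'(u)$ equals
\[
\tau-m,\qquad -\tau^2+2m\tau-m(m-1),\qquad
\tau^3-3m\tau^2+3m(m-1)\tau-m(m-1)(m-2)
\]
for $k=2,3,4$. The first expression is $-2A_1(u)$. Eight times the second plus three
times the third is $24A_2(u)$. This proves \eqref{charlier}. Taylor's formula for
$\Lambda_r(x+\delta)$ and \eqref{derivs} then give \eqref{transfer}.
\end{proof}

In the proofs below, $x$ is bounded and $z=(cx+d)^{1/p}$, where $(c,d)$ is the pair
of constants in question. In every case $cx+d>0$ for large $n$, and then
$\Delta_n(x;c,d)$ is the left side of \eqref{transfer}. So it only remains to
compute $\delta=u-x$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
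(i) and (ii). For $v=1$ we have $2\lambda=2^{-1/2}$ and $T=\log(n/2)$, so
$\alpha_n^*x+\beta_n^*=(2\lambda T)^p(1+px/T)$. By Lemma~\ref{tail},
\[
u=t-T=T(1+px/T)^{1/p}-T .
\]
If $p=1$, then $u=x$ and (i) is \eqref{charlier}. If $p\ne1$, the binomial series
gives
\[
\delta=\frac{(1-p)x^2}{2T}+\frac{(1-p)(1-2p)x^3}{6T^2}+O(T^{-3}),
\]
and (ii) follows from \eqref{transfer}.

(iii). Put $L=\log n$ and $y=\mu\log L-\kappa+x$, so that $y=O(\log L)$. Since
$\alpha_n/\beta_n=O(L^{-1})$,
\[
z=\beta_n(1+px\alpha_n/\beta_n)^{1/p}=(\beta_n+\alpha_nx)\{1+O(L^{-2})\}.
\]
It follows that
\[
t=L\Big(1+\frac y{vL}\Big)^v+O(L^{-1})=L+y-\frac{\mu y^2}{2L}+O(L^{-1}),
\qquad
\log(t+1)=\log L+\frac yL+O(L^{-1}).
\]
Inserting these in \eqref{logtail} gives
\[
\delta=-\frac\mu L\Big(\frac{y^2}2+y\Big)+O(L^{-1})
=-\frac{\mu^3(\log L)^2}{2L}-\frac{\mu^2(1-\kappa+x)\log L}L+O(L^{-1}).
\]
As $\delta^2=O(L^{-1})$, part (iii) follows from \eqref{transfer}.\qed

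\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
Put $w=x+1$ and $W=t+1-T$, so that $t+1=T(1+\eps W)$. By \eqref{T}, the terms
$t+\kappa-\log n-\mu\log(t+1)$ in \eqref{logtail} add up to
$W-1-\mu\log(1+\eps W)$. Hence, for bounded $W$,
\begin{equation}\label{master}
\begin{split}
\delta={}&(1-\mu\eps)W-w+\frac{\mu\eps^2}2\,(W^2+1-\mu)\\
&-\frac{\mu\eps^3}3\big\{W^3+3(1-\mu)W+(1-\mu)(2-\mu)\big\}+O(\eps^4).
\end{split}
\end{equation}
Also $n^{-1}=O(\eps^4)$, so the term $n^{-1}$ in \eqref{transfer} is negligible.

(i). By \eqref{norm2}, $t=T(1+\rho\eps x)^{1/\rho}$. Thus
\[
W=w+a_1\eps+a_2\eps^2+O(\eps^3),\qquad
a_1=\tfrac12(1-\rho)x^2,\quad a_2=\tfrac16(1-\rho)(1-2\rho)x^3 .
\]
Then \eqref{master} gives $\delta=H\eps+K\eps^2+O(\eps^3)$, where
\[
H=a_1-\mu w,\qquad K=a_2-\mu a_1+\tfrac12\mu(w^2+1-\mu).
\]
By \eqref{transfer}, the coefficients of $\Lambda_r'(x)\eps$ and
$\Lambda_r'(x)\eps^2$ are $H$ and $K+\frac12(e^{-x}-r)H^2$. These are the stated
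coefficients, because
\[
K-\tfrac12H^2=-\tfrac12a_1^2+(a_2+\mu xa_1)+\tfrac12\mu(1-\mu)(w^2+1)=Q .
\]

(ii). By \eqref{norm3}, $W=(1+\mu\eps)w$ exactly. The factor $1+\mu\eps$ cancels the
factor $1-\mu\eps$ in \eqref{master} to first order, which explains the choice of
these constants. What remains is
\[
\delta=\frac{\mu\eps^2}2\,(w^2-2\mu w+1-\mu)
-\frac{\mu\eps^3}3\big\{w^3-3\mu w^2+3(1-\mu)w+(1-\mu)(2-\mu)\big\}+O(\eps^4).
\]
With $w=x+1$ this is $S\eps^2+B\eps^3+O(\eps^4)$. Since $\delta^2=O(\eps^4)$,
formula \eqref{transfer} gives (ii).\qed

\end{document}
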